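\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\idle}{{\circ}}
\newcommand{\stp}{{\bullet}}
\newcommand{\ul}{\underline}
\newcommand{\ten}{\otimes}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Tomography of quantum states determined by their marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
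\maketitle

\begin{abstract}
Say that a quantum state is determined by its marginals if it has the largest entropy among all states that share them. Quantum Markov chains have this property, as do Gibbs states and nondegenerate ground states of local Hamiltonians. Gao and Yu showed that the cost of learning a tripartite Markov chain is essentially the number of parameters in its marginals.

We determine how far this counting rule extends. For collective measurements and small infidelity $\delta$, the results are as follows.
\begin{itemize}
\item Every maximum-entropy state of $m$ known observables in dimension $D$ can be learned from $O(\frac{m\ln(D/\delta)}{\delta})$ copies. No bound on the temperature or the spectral gap is needed.
\item The factor $\ln D$ cannot be removed. For a chain of $n$ sites of fixed dimension $d\ge10$ and $\delta\ge 2^{-n}$, learning the nondegenerate ground states of nearest-neighbor Hamiltonians takes $\Theta(\frac{n^2}{\delta})$ copies, although there are only $O(n)$ parameters. For Gibbs states of $k$-local Hamiltonians at unrestricted temperature, with $k\ge2$ fixed and the same $d$ and $\delta$, the answer is $\Theta(\frac{n^{k+1}}{\delta})$.
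\item At inverse temperature $\beta\ge2$, with terms of norm at most one, the chain takes $\frac{n\min\{n,\ln\beta\}}{\delta}$ copies, up to factors of $\ln(n/\delta)$.
\item Conditional independence restores the counting rule. Full-rank quantum Markov networks and their limits take $\tilde\Theta(\frac n\delta)$ copies on every graph of bounded degree and fixed local dimension.
\end{itemize}
We also show that single-copy measurements need $\Omega(2^n)$ copies for the chain when the temperature is unrestricted. Our upper bounds concern the number of copies and not the running time.
\end{abstract}

\section{Introduction}

Tomography of an arbitrary $D$-dimensional state to trace distance $\epsilon$ takes $\Theta(D^2/\epsilon^2)$ copies \cite{HHJ,OW}. For a many-body system this number is exponential, so one looks for classes of states that have short descriptions and are correspondingly cheap to learn.

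Gao and Yu \cite{GY} carried this out for quantum Markov chains. Such a state $\rho_{ABC}$ is a function of $\rho_{AB}$ and $\rho_{BC}$, given by the Petz map. They proved that this function is Lipschitz in the Bures metric, however small the eigenvalues are. It follows that the sample complexity for infidelity $\delta$ is $\tilde\Theta((d_A^2+d_C^2)d_B^2/\delta)$, which is the number of parameters in the two marginals divided by $\delta$. For a Markov chain of $n$ sites of constant dimension, they obtained the upper bound $\tilde O(n^2/\delta)$.

Their motivating heuristic is that a state fixed by its marginals should cost no more than those marginals have parameters. It applies to every state that maximizes the entropy subject to its marginals, including
\begin{itemize}
\item quantum Markov chains, by strong subadditivity, and full-rank quantum Markov networks \cite{LP,BP};
\item Gibbs states of local Hamiltonians at every temperature;
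\item nondegenerate ground states of local Hamiltonians, and all other states that are the only extension of their marginals.
\end{itemize}
For classical spins the heuristic is correct. An Ising model on a given graph with $m$ parameters is learned to total variation $\epsilon$ from $\Theta(m/\epsilon^2)$ samples, with no bound on the couplings \cite{DMR}.

The known quantum bounds all involve a condition number. One can learn a Gibbs state by learning its Hamiltonian \cite{AAKS,HKT,BLMT}, but that task takes $e^{\Omega(\beta)}$ copies at inverse temperature $\beta$ \cite{HKT}. Bluhm et al.\ \cite{Bluhm} learn the state directly, from $\tilde O(\mathrm{poly}(n)\beta^2/\epsilon^4)$ single copies. Recovering a ground state from its marginals has a cost that depends on the spectral gap \cite{Cramer}. We know of no earlier polynomial bound for general local Hamiltonians that is free of both the temperature and the gap.

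\subsection{Our results}

We study the following question.

\vspace{1mm}
\emph{If a state is determined by its marginals, and nothing else is promised, how many copies are needed to learn it?}
\vspace{1mm}

A continuity argument cannot answer it, because quantum maximum-entropy inference is discontinuous \cite{WK,Chen}. For example, as $t\downarrow0$, the ground states of $-Z_1Z_2-Z_2Z_3\mp t(X_1+X_2+X_3)$ tend to $(\ket{000}\pm\ket{111})/\sqrt2$. The two limits are orthogonal and have the same two-qubit marginals. No number of copies of those marginals can tell them apart.

Let $\cV$ be a real vector space of Hermitian operators on $\mathbb C^D$, with $D\ge2$ and $I\in\cV$. Define
\[
\cG(\cV)=\text{the closure of }\{e^{-H}/\tr e^{-H}:H\in\cV\}.
\]
This set contains every state that maximizes the entropy subject to its expectations on $\cV$ (Lemma \ref{maxent}). The \emph{sample complexity} of a class is the least number of copies from which some collective measurement learns each member, to the stated accuracy, with probability at least $2/3$.

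\begin{thm}\label{upper}
If $\dim\cV=m$ and $0<\delta,\epsilon\le1/2$, then the sample complexity of $\cG(\cV)$ is $O(\frac{m\ln(D/\delta)}{\delta})$ for infidelity $\delta$, and $O(\frac{m\ln(D/\epsilon)}{\epsilon^2})$ for trace distance $\epsilon$.
\end{thm}

For three parties, the tomography bound $\tilde O((d_A^2+d_C^2)d_B^2/\delta)$ of \cite{GY} therefore holds for every maximum-entropy extension of $\rho_{AB}$ and $\rho_{BC}$, Markov or not.

For $n$ parties, $\ln D$ is of order $n$. Our main lower bound shows that this factor is necessary. Given a graph $G$ with a $d$-dimensional system at each of its $n$ vertices, let $\cV_G$ be the span of the Hermitian operators supported on one edge. Let $\cV_{n,k}$ be the span of those supported on any $k$ sites. Call $(G,d)$ \emph{admissible} if $G$ is connected with degrees at most $\Delta$, and either $d\ge10^\Delta$, or $d\ge10$ and $G$ has a Hamiltonian path. Chains and rectangular lattices are of the second kind.

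Below, $d$, $\Delta$ and $k$ are fixed. The implied constants and the thresholds $\delta_0,\epsilon_0>0$ may depend on them.

\begin{thm}\label{tight}
Let $2^{-n}\le\delta\le\delta_0$.
\begin{itemize}
\item[(a)] If $(G,d)$ is admissible and $n\ge4$, the sample complexity of $\cG(\cV_G)$ is $\Theta(n^2/\delta)$. The lower bound holds for nondegenerate ground states of frustration-free Hamiltonians in $\cV_G$.
\item[(b)] If $k\ge2$, $d\ge10$ and $n\ge k+3$, the sample complexity of $\cG(\cV_{n,k})$ is $\Theta(n^{k+1}/\delta)$.
\end{itemize}
For trace distance $2^{-n}\le\epsilon\le\epsilon_0$, the same bounds hold with $\epsilon^2$ in place of $\delta$.
\end{thm}

Thus the counting rule fails by a factor of $n$, even for pure states that are the only extension of their nearest-neighbor marginals. The reason is that a ground state can depend on $\Omega(n)$ binary digits of each of $\Omega(n)$ couplings, with all of these digits equally important.

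The hard instances rely on exponentially small gaps. The next theorem shows how the extra factor builds up as the system is cooled. Let $\cG_\beta(G)$ be the set of states $e^{-\beta H}/\tr e^{-\beta H}$, where $H=\sum_e h_e$ has one term of norm at most $1$ on each edge.

\begin{thm}\label{temp}
If $(G,d)$ is admissible, $n\ge4$, $\beta\ge2$ and $0<\delta\le\delta_0$, the sample complexity $N$ of $\cG_\beta(G)$ satisfies
\[
c\,\frac n\delta\min\Big\{n,\,1+\frac{\ln\beta}{\ln(n/\delta)}\Big\}\le N\le C\,\frac n\delta\Big(\min\{n,\ln\beta\}+\ln\frac n\delta\Big)
\]
for some constants $c,C>0$.
\end{thm}

For Markov states, cooling has no such effect. Write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Let $\cM(G)$ be the closure of the set of full-rank states satisfying $I(v:N[v]^c\,|\,N(v))=0$ for every vertex $v$. It contains the Gibbs states of all commuting Hamiltonians with terms on cliques, and their zero-temperature limits. It also contains the noncommuting Markov networks of Brown and Poulin \cite{BP}.

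\begin{thm}\label{markov}
Let $G$ be any graph on $n\ge2$ vertices with local dimensions $d_v$, and let $M=\sum_v\prod_{u\in N[v]}d_u^2$. For $0<\delta\le1/2$, the sample complexity of $\cM(G)$ is $O(\frac{M\ln(n/\delta)}{\delta})$, with an absolute constant. For bounded degree, fixed local dimension $d\ge2$ and $\delta\le\delta_0$, it lies between $\Omega(\frac n\delta)$ and $O(\frac{n\ln(n/\delta)}{\delta})$.
\end{thm}

Finally, the polynomial bound of Theorem \ref{tight} requires joint measurements.

\begin{thm}\label{single}
Let $G$ be a path on $n\ge2$ vertices and $d\ge8$. A protocol that measures one copy at a time, even adaptively, needs at least $2^{n-1}$ copies to learn $\cG(\cV_G)$ to trace distance $1/5$.
\end{thm}

Our upper bounds build a net and then select a member of it, as in \cite{Yat,Zhao,Bluhm}. The main point is the size of the net. Discretizing the parameters would bring back a condition number. Instead, we express $\rho^{1/2}$, exactly or approximately and up to a scalar, as a polynomial in few variables. The size of the net then depends only on the number of variables and the degree. The degree is exponential in $n$ for Gibbs states and linear in $n$ for Markov networks.

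\section{Preliminaries}

\subsection{Norms and fidelity}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. Put
\[
F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1,\qquad T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad B(\rho,\sigma)=\sqrt{1-F(\rho,\sigma)}.
\]
The infidelity is $1-F$. The function $B$ is a metric, $F$ is multiplicative on tensor products, and
\begin{equation}\label{fvg}
1-F\le T\le\sqrt{1-F^2},
\end{equation}
with equality on the right for pure states.

For a matrix $X\ne0$, let $[X]$ be the state $XX^\dag/\|X\|_2^2$. Uhlmann's theorem gives
\begin{equation}\label{uhl}
F([X],[Y])\ge\frac{|\tr X^\dag Y|}{\|X\|_2\|Y\|_2},\qquad\text{and hence}\qquad B([X],[Y])\le\frac{\sqrt2\,\|X-Y\|_2}{\|X\|_2}.
\end{equation}
A \emph{$\delta$-net} of a class is a finite set of states such that every member of the class has infidelity at most $\delta$ with one of them. It is also a $\delta$-net of the closure of the class.

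\subsection{Previous results}

We recall two standard facts, with their short proofs.

\begin{lemma}\label{maxent}
If $\rho$ has the largest von Neumann entropy $S$ among the states with its expectations on $\cV$, then $\rho\in\cG(\cV)$.
\end{lemma}
\begin{proof}
For $0<t\le1$, the state $\rho_t=(1-t)\rho+tI/D$ has full rank. The maximum-entropy state $\sigma_t$ with the same expectations as $\rho_t$ is therefore the Gibbs state of some $H\in\cV$ \cite{Wich}. Any limit point $\sigma$ of $\sigma_t$ as $t\to0$ has the expectations of $\rho$, and $S(\sigma)\ge S(\rho)$. Strict concavity gives $\sigma=\rho$.
\end{proof}

Let $h(z,z')$ denote the Hamming distance. Call $z,z'\in\{0,1\}^K$ \emph{adjacent} if $h(z,z')=1$, and \emph{distant} if $h(z,z')>K/10$.

\begin{lemma}[Assouad's method \cite{Ass}]\label{assouad}
Let $\{\rho_z:z\in\{0,1\}^K\}$ satisfy $1-F(\rho_z,\rho_{z'})\le\alpha$ for adjacent pairs and $B(\rho_z,\rho_{z'})>2\sqrt\delta$ for distant pairs. Then learning this family to infidelity $\delta$ takes at least $1/(50\alpha)$ copies. The same holds for trace distance $\epsilon$ if distant pairs instead satisfy $T(\rho_z,\rho_{z'})>2\epsilon$.
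\end{lemma}
\begin{proof}
Round the learner's output to the nearest $\rho_{\hat z}$. On success, $z$ and $\hat z$ are not distant. Hence $\E\,h(z,\hat z)\le\frac23\cdot\frac K{10}+\frac K3=\frac{2K}5$. By \eqref{fvg}, $N$ copies of adjacent states have trace distance at most $\sqrt{2N\alpha}$. For uniform $z$, each bit of $\hat z$ is therefore wrong with probability at least $\frac12(1-\sqrt{2N\alpha})$. It follows that $\sqrt{2N\alpha}\ge1/5$.
\end{proof}

\section{Nets without continuity}

\subsection{Useful lemmata}

The first estimate uses the tensor-power rank argument from combinatorics (see \cite{Alon}). Related covering bounds for real algebraic sets appear in \cite{ZK}.

\begin{lemma}\label{poly}
Let $P$ be a matrix-valued polynomial of degree at most $q\ge1$ in $M\ge1$ complex variables, and let $0<\delta<1$. Then $\{[P(x)]:P(x)\ne0\}$ has a $\delta$-net of size $L$ with
\[
\ln L\le2M\ln(9q/\delta).
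\]
\end{lemma}
\begin{proof}
Suppose that $[P(x_1)],\dots,[P(x_L)]$ have pairwise infidelity greater than $\delta$. A maximal such family is a $\delta$-net, so it suffices to bound $L$. We may assume $L\ge3$.

Regard $u_j=P(x_j)/\|P(x_j)\|_2$ as unit vectors, and put $s=\lceil\delta^{-1}\ln L\rceil\le2\delta^{-1}\ln L$. By \eqref{uhl}, the off-diagonal entries of the Gram matrix of the $u_j^{\ten s}$ have modulus at most $e^{-\delta s}\le1/L$. This matrix is strictly diagonally dominant, so the vectors are linearly independent.

They all lie in the span of the coefficients of the polynomial $P^{\ten s}$. Therefore
\[
L\le\binom{qs+M}{M}\le\big(e(1+qs/M)\big)^M.
\]
With $y=\ln L/M$, this gives $y\le1+\ln(1+2qy/\delta)$. If $y\ge1$, the right side is at most $1+\ln(3q/\delta)+y/2$. In either case, $y\le2\ln(9q/\delta)$.
\end{proof}

The lemma needs neither an upper bound on $x$ nor a lower bound on $\|P(x)\|_2$. The next estimate will be used to select from a net.

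\begin{lemma}\label{quarter}
If $0<Z'\le Z\le(1+\mu)Z'$, then $Z-Z'=Z^{1/2}JZ'^{1/2}$ with $\|J\|\le\mu$, and
\[
\|Z^{-1/4}Z'^{1/4}-I\|\le\mu/2.
\]
\end{lemma}
\begin{proof}
Put $Q=Z-Z'$. Since $0\le Q\le\mu Z'\le\mu Z$, both factors of $J=(Z^{-1/2}Q^{1/2})(Q^{1/2}Z'^{-1/2})$ have norm at most $\sqrt\mu$. The formula $x^{-1/4}=\frac1{\sqrt2\pi}\int_0^\infty t^{-1/4}(x+t)^{-1}dt$ and the resolvent identity give
\[
Z^{-1/4}Z'^{1/4}-I=-\frac1{\sqrt2\pi}\int_0^\infty\frac{Z^{1/2}}{Z+t}\;J\;\frac{t^{-1/4}Z'^{3/4}}{Z'+t}\,dt.
\]
Evaluate this between two unit vectors and apply Cauchy--Schwarz, using
\begin{equation}\label{ints}
\int_0^\infty\frac{x\,dt}{(x+t)^2}=1,\qquad\int_0^\infty\frac{t^{-1/2}x^{3/2}\,dt}{(x+t)^2}=\frac\pi2.
\end{equation}
The norm is at most $\mu/(2\sqrt\pi)$.
\end{proof}

\subsection{A net for Gibbs states}

\begin{lemma}\label{gibbsnet}
If $\dim\cV=m$, then $\cG(\cV)$ has a $\delta$-net of size $\exp(O(m\ln(D/\delta)))$.
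\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{euler}
|(1+x/s)^{-s}-e^{-x}|\le s^{-1/2}\qquad(x\ge0,\ s=1,2,\dots).
\end{equation}
If $g$ is the average of $s$ independent exponential variables of mean one, then $(1+x/s)^{-s}=\E\,e^{-xg}$. For $g\ge1$, we have $0\le e^{-x}-e^{-xg}\le xe^{-x}(g-1)\le g-1$. For $g\le1$, convexity gives $e^{-x}\le e^{-xg}\le ge^{-x}+1-g$. So $|e^{-xg}-e^{-x}|\le|g-1|$ in both cases, and $\E|g-1|\le s^{-1/2}$.

Now take $H\in\cV$, shifted so that its least eigenvalue is $0$. Its Gibbs state is $[X]$, where $X=e^{-H/2}$ and $\|X\|_2\ge1$. Let $s=\lceil8D/\delta\rceil$ and $W=I+H/(2s)\in\cV$. By \eqref{uhl} and \eqref{euler},
\[
B([X],[W^{-s}])\le\sqrt{2D/s}\le\sqrt\delta/2.
\]
The inverse of $W$ is a scalar multiple of its adjugate, so $[W^{-s}]=[(\adj W)^s]$. The matrix $(\adj W)^s$ is a polynomial of degree at most $sD$ in the $m$ coordinates of $W$. Apply Lemma \ref{poly} with $\delta/4$, and then the triangle inequality for $B$.
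\end{proof}

\subsection{A net for Markov networks}

On a graph with cycles, there need not be an order in which local Petz maps build the state. We use instead the doubling trick that Arrighi, Nesme and Werner \cite{ANW} applied to causal unitaries. Let $\cH'$ be a second copy of the whole system. Let $S_v$ swap the two copies of site $v$, and let $S=\prod_vS_v$. All powers of $\rho$ and of its marginals below act on the first copy.

\begin{lemma}\label{swap}
If $\rho$ has full rank and $I(v:N[v]^c\,|\,N(v))=0$ for every $v$, then
\[
\tr(\rho^{-1/2})\,\rho^{1/2}=\tr_{\cH'}\Big[\Big(\prod_v\rho_{N[v]}^{1/2}\,S_v\,\rho_{N[v]}^{-1/2}\Big)S\Big].
\]
Consequently, $\cM(G)$ has a $\delta$-net of size $\exp(O(M\ln(n/\delta)))$, where $M=\sum_v\prod_{u\in N[v]}d_u^2$.
\end{lemma}
\begin{proof}
Fix $v$ and let $C=N[v]^c$. By the structure theorem of \cite{HJPW}, the vanishing conditional mutual information gives decompositions
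\[
\cH_{N(v)}=\bigoplus_j\cH_{L_j}\ten\cH_{R_j},\qquad\rho=\bigoplus_jp_j\,\rho_{vL_j}\ten\rho_{R_jC}.
\]
Then $\rho_{N[v]}=\bigoplus_jp_j\rho_{vL_j}\ten\rho_{R_j}$. For every operator $O$ on site $v$, it follows that
\[
\rho^{1/2}O\rho^{-1/2}=\bigoplus_j\rho_{vL_j}^{1/2}O\rho_{vL_j}^{-1/2}\ten I=\rho_{N[v]}^{1/2}O\rho_{N[v]}^{-1/2}.
\]
By linearity, the outer equality also holds with $S_v$ in place of $O$. Multiplying over $v$,
\[
\prod_v\rho_{N[v]}^{1/2}S_v\rho_{N[v]}^{-1/2}=(\rho^{1/2}\ten I)S(\rho^{-1/2}\ten I)=(\rho^{1/2}\ten\rho^{-1/2})S.
\]
Multiply on the right by $S$ and trace out $\cH'$ to get the identity.

Now replace each $\rho_{N[v]}^{1/2}$ and each $\rho_{N[v]}^{-1/2}$ by its own matrix of variables, keeping a fixed order of the factors. This defines one polynomial $P$, of degree at most $2n$ in $2M$ variables, such that every $\rho$ as above equals some $[P(x)]$. Lemma \ref{poly} applies.
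\end{proof}

\subsection{Selecting a state from a net}

The dimension-free hypothesis selection of B\u adescu and O'Donnell \cite{BO} uses a number of copies cubic in $\ln L$ for $L$ hypotheses. Our tight bounds need it to be linear, so we include a proof of this tool. It combines the exponential mechanism \cite{MT}, the principle that stable procedures generalize \cite{DFH,AR}, and the integral form of the pretty good measurement \cite{BT}.

\begin{lemma}\label{minimax}
Let $0\le A_{jk}\le I$ for $1\le j,k\le L$, where $L\ge2$. There is a measurement on $N$ copies with the following property. For every state $\rho$, with $f_k=\max_j\tr(\rho A_{jk})$, the outcome $k$ satisfies
\[
\E f_k\le\min_lf_l+8\sqrt{\ln L/N}.
\]
\end{lemma}
\begin{proof}
Let $\lambda=\sqrt{\ln L/N}$. We may assume $\lambda\le1$, so that $\mu:=e^\lambda-1\le\lambda+\lambda^2$. Define
\[
Z_k=\sum_j\big(e^{\lambda A_{jk}}\big)^{\ten N},\qquad X_k=Z_k^{-1/2},\qquad\Omega=\sum_kX_k.
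\]
Define a map $V$ into $L^2(\{1,\dots,L\}\times(0,\infty);\cH^{\ten N})$ by
\[
(V\psi)(k,t)=Z_k^{-1/4}(\Omega+t)^{-1}\psi.
\]
It is an isometry by \eqref{ints}. The measurement applies $V$ and reads $k$. We write $\langle\cdot\rangle$ for expectation in $\rho^{\ten N}$.

\emph{Stability.} Fix a copy $i$. Define $Z_k'$, $\Omega'$ and $V'$ in the same way, but with the identity in the $i$-th tensor factor. Then $Z_k'\le Z_k\le(1+\mu)Z_k'$. Operator monotonicity gives $\Omega\le\Omega'\le(1+\mu/2)\Omega$. By Lemma \ref{quarter} and taking adjoints, $\Omega'-\Omega=\Omega^{1/2}J\Omega'^{1/2}$ with $\|J\|\le\mu/2$. Hence
\[
((V-V')\psi)(k,t)=Z_k^{-1/4}\frac{\Omega^{1/2}}{\Omega+t}\,J\,\frac{\Omega'^{1/2}}{\Omega'+t}\psi+\big(Z_k^{-1/4}Z_k'^{1/4}-I\big)(V'\psi)(k,t).
\]
The first term has squared norm
\[
\int_0^\infty\Big\|\frac{\Omega}{\Omega+t}\,J\,\frac{\Omega'^{1/2}}{\Omega'+t}\psi\Big\|^2dt\le\frac{\mu^2}4\|\psi\|^2.
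\]
The second has norm at most $\frac\mu2\|\psi\|$ by Lemma \ref{quarter}. Thus $\|V-V'\|\le\mu$.

For each $k$, choose $A_k$ among the $A_{jk}$ with $\tr(\rho A_k)=f_k$. Let $A_k^{(i)}$ denote its action on copy $i$. The operator $W=\bigoplus_k(A_k^{(i)}-f_k)$ has norm at most one. Since $V'$ acts trivially on copy $i$, we have $\langle V'^\dag WV'\rangle=0$, and so $|\langle V^\dag WV\rangle|\le2\mu$. Summing over $i$,
\begin{equation}\label{gen}
N(\E f_k-2\mu)\le\Big\langle V^\dag\Big(\bigoplus_k\sum_iA_k^{(i)}\Big)V\Big\rangle.
\end{equation}

\emph{The empirical score.} The logarithm is operator monotone, so $\lambda\sum_iA_k^{(i)}\le\ln Z_k=-2\ln X_k$. The function $x\ln x$ is operator convex, so $\sum_kX_k\ln X_k\ge\Omega\ln(\Omega/L)$. Therefore, for every $l$,
\begin{align*}
\lambda V^\dag\Big(\bigoplus_k\sum_iA_k^{(i)}\Big)V
&\le-2\int_0^\infty(\Omega+t)^{-1}\Big(\sum_kX_k\ln X_k\Big)(\Omega+t)^{-1}dt\\
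&\le2\ln L-2\ln\Omega\le2\ln L+\ln Z_l.
\end{align*}
The last step uses $\Omega\ge X_l$. Since $e^{\lambda A_{jl}}\le I+\mu A_{jl}$, we also have
\[
\langle\ln Z_l\rangle\le\ln\langle Z_l\rangle\le\ln L+N\mu f_l.
\]
Together with \eqref{gen}, this gives
\[
\E f_k\le2\mu+\frac{3\ln L}{\lambda N}+\frac\mu\lambda f_l\le f_l+8\lambda.\qedhere
\]
\end{proof}

\begin{cor}\label{select}
Let $\sigma_1,\dots,\sigma_L$ be known states, where $L\ge2$.
\begin{itemize}
\item[(a)] From $N$ copies of any $\rho$, one can select $k$ with $\E\,T(\rho,\sigma_k)\le3\min_lT(\rho,\sigma_l)+16\sqrt{\ln L/N}$.
\item[(b)] If $1-F(\rho,\sigma_l)\le10^{-4}\delta$ for some $l$, then $O(\ln L/\delta)$ copies suffice to select $k$ such that $1-F(\rho,\sigma_k)\le\delta$ with probability at least $2/3$.
\end{itemize}
\end{cor}
\begin{proof}
(a) We follow the minimum distance method \cite{Yat}. Let $\Pi_{jk}$ project onto the positive part of $\sigma_j-\sigma_k$. Apply Lemma \ref{minimax} to $A_{jk}=\frac12(I+\Pi_{jk}-\tr(\sigma_k\Pi_{jk})I)$, for which
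\[
2f_k-1=\max_j\tr((\rho-\sigma_k)\Pi_{jk}).
\]
Let $\sigma_l$ be nearest to $\rho$. Then $2f_l-1\le T(\rho,\sigma_l)$. Taking $j=l$ shows that
\[
2f_k-1\ge T(\sigma_l,\sigma_k)-T(\rho,\sigma_l)\ge T(\rho,\sigma_k)-2T(\rho,\sigma_l),
\]
and the claim follows.

(b) Let $s=\lceil1/\delta\rceil$, and apply (a) to $\rho^{\ten s}$ and the $\sigma_k^{\ten s}$. By \eqref{fvg}, the best hypothesis is within trace distance $0.02$. So $O(\ln L)$ copies of $\rho^{\ten s}$ give expected trace distance at most $0.16$. If $1-F(\rho,\sigma_k)>\delta$, then $T(\rho^{\ten s},\sigma_k^{\ten s})\ge1-1/e$. By Markov's inequality, this has probability less than $1/3$.
\end{proof}

\section{Tomography of Gibbs states and ground states}

\subsection{General observables}

{\bf Theorem} \ref{upper}. If $\dim\cV=m$ and $0<\delta,\epsilon\le1/2$, then $\cG(\cV)$ can be learned from $O(\frac{m\ln(D/\delta)}{\delta})$ copies for infidelity $\delta$, and from $O(\frac{m\ln(D/\epsilon)}{\epsilon^2})$ copies for trace distance $\epsilon$.

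\begin{proof}
The algorithm has two steps.
\begin{itemize}
\item Take a $10^{-4}\delta$-net of $\cG(\cV)$ from Lemma \ref{gibbsnet}.
\item Output the member selected by Corollary \ref{select}(b).
\end{itemize}
The net has $\ln L=O(m\ln(D/\delta))$, which gives the first bound. For the second, set $\delta=\epsilon^2/2$ and use \eqref{fvg}.
\end{proof}

\begin{rem}
The promise can be relaxed. By Corollary \ref{select}(a), $O(m\ln(D/\epsilon)/\epsilon^2)$ copies of an arbitrary $\rho$ give an estimate with expected trace distance at most $3\min_{\sigma\in\cG(\cV)}T(\rho,\sigma)+\epsilon$.
\end{rem}

\subsection{Ground states that depend on many digits}

We construct a chain of $4b$ sites whose ground state depends on $b$ bits of each of $b$ couplings $\theta_1,\dots,\theta_b$. The state is a superposition of binary counters. A counter may start at any position $p\le b$, and each increment multiplies its amplitude by a fixed number and the phase $e^{2\pi i\theta_p}$. Its $j$-th digit therefore carries the phase $e^{2\pi i2^j\theta_p}$.

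The terms are weighted Feynman--Kitaev propagation terms \cite{KSV,BC}. Storing digits in the phase of a coupling is an idea from \cite{CPW}, and the carry rule resembles the quantum breakdown model \cite{Lian}.

\paragraph{Words.} Each site has the ten basis states $\sL,\sR,\idle,\stp,0,1,2,\ul0,\ul1,\ul2$. The \emph{legal words} are indexed by pairs $(p,x)$, where $1\le p\le b$, $x=x_0\cdots x_{\ell-1}\in\{0,1,2\}^\ell$ and $0\le\ell\le4b-p$. They are
\[
\sL^{p-1}\,\idle\,\sR^{4b-p}\quad(\ell=0),\qquad\qquad\sL^{p-1}\,\ul{x_0}\,x_1\cdots x_{\ell-1}\,\stp\,\sR^{4b-p-\ell}\quad(\ell\ge1).
\]
Legality can be checked locally. With $a,a'$ ranging over $\{0,1,2\}$, a word is legal exactly when
\begin{itemize}
\item its first symbol is $\sL$, $\idle$ or $\ul a$, its $b$-th symbol is not $\sL$, and its last symbol is $\stp$ or $\sR$;
\item each pair of consecutive symbols is one of $\sL\sL$, $\sL\idle$, $\sL\ul a$, $\ul aa'$, $\ul a\stp$, $aa'$, $a\stp$, $\idle\sR$, $\stp\sR$, $\sR\sR$.
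\end{itemize}

\paragraph{The state.} Fix $\eta>0$ with $b\eta^2\le1/12$. For $\theta\in\mathbb R^b$, put
\[
\psi_\theta(p,x)=\eta^{\sum_jx_j}\,e^{2\pi i\theta_pv(x)},\qquad v(x)=\sum_j2^jx_j.
\]
Let $\Psi_\theta$ be the pure state obtained by normalizing this vector, which is supported on the legal words.

\paragraph{Moves.} Consider the following local substitutions $u\to u'$, where $a\in\{0,1\}$.
\begin{center}
\begin{tabular}{llll}
move & substitution & position & ratio $\kappa$\\ \hline
shift & $\idle\sR\to\sL\idle$ & sites $p,p+1$ with $p<b$ & $1$\\
extend & $\idle\sR\to\ul0\stp$,\quad $\stp\sR\to0\stp$ & anywhere & $1$\\
increment & $\ul a\to\ul{a+1}$ & site $p\le b$ & $\eta e^{2\pi i\theta_p}$\\
carry & $2\,a\to0\,(a+1)$,\quad $\ul2\,a\to\ul0\,(a+1)$ & anywhere & $\eta^{-1}$
\end{tabular}
\end{center}
Each move and its reverse take legal words to legal words. Each move multiplies $\psi_\theta$ by the stated ratio. For a carry, this is because $v(x)$ is unchanged and the digit sum drops by one.

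\paragraph{The Hamiltonian.} For each move and position, take the projector onto the vector $\ket{u'}-\bar\kappa\ket u$. For each local legality condition, take the projector onto the patterns that violate it. Let $H_\theta$ be the sum of all these projectors. It is a nearest-neighbor Hamiltonian with a bounded number of projectors on each edge.

\begin{lemma}\label{gap}
$\Psi_\theta$ is the unique ground state of $H_\theta$. Its energy is zero, and the spectral gap is at least $(\eta/10)^{16b}$.
\end{lemma}
\begin{proof}
The span of the legal words is invariant under every term. On its orthogonal complement, $H_\theta\ge I$.

We next show that the moves connect all legal words. Suppose $v(x)>0$, and let $j$ be the first index with $x_j\ne0$. If $j>0$, a reverse carry makes $x_{j-1}$ nonzero without changing $v(x)$. After repeating this until $j=0$, a reverse increment lowers $v(x)$. We can therefore reach $x=0\cdots0$. Reverse extensions and reverse shifts then lead to the word $c_0=\idle\sR^{4b-1}$.

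Write a vector supported on legal words as $f(c)=g(c)\psi_\theta(c)$. Since $\eta^{8b}\le|\psi_\theta(c)|\le1$,
\[
\langle f|H_\theta|f\rangle=\sum_{c\to c'}\frac{|\psi_\theta(c)|^2|\psi_\theta(c')|^2}{|\psi_\theta(c)|^2+|\psi_\theta(c')|^2}\,|g(c')-g(c)|^2\ge\frac{\eta^{16b}}2\,Q,
\qquad Q:=\sum_{c\to c'}|g(c')-g(c)|^2.
\]
In particular, $\psi_\theta$ has energy zero. There are at most $\Lambda=10^{4b}$ legal words. Cauchy--Schwarz along a simple path of moves gives $|g(c)-g(c_0)|^2\le\Lambda Q$. If $f\perp\psi_\theta$, then
\[
\|f\|^2\le\|f-g(c_0)\psi_\theta\|^2\le\Lambda^2Q.
\]
The gap is thus at least $\eta^{16b}/(2\Lambda^2)\ge(\eta/10)^{16b}$.
\end{proof}

For $z\in\{0,1\}^{b^2}$, let $\Psi_z$ be the state $\Psi_\theta$ with
\[
\theta_p=\sum_{q=0}^{b-1}z_{p,q}\,2^{-2q-1}.
\]
The next lemma shows that all $b^2$ bits matter about equally.

\begin{lemma}\label{cube}
For all $z,z'$, we have $1-F(\Psi_z,\Psi_{z'})\ge\frac{\eta^2}{16b}\,h(z,z')$. For adjacent $z,z'$, we have $1-F(\Psi_z,\Psi_{z'})\le\frac{120\eta^2}b$.
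\end{lemma}
\begin{proof}
Draw $(p,x)$ with probability proportional to $|\psi_\theta(p,x)|^2$. This law does not depend on $\theta$. Let $s=1+\eta^2+\eta^4$. The pair $(p,\ell)$ has weight $s^\ell$, and $1\le s^\ell\le e^{8b\eta^2}\le2$. Each $p$ admits between $3b$ and $4b$ lengths, so the total weight lies in $[3b^2,8b^2]$. Hence, for each fixed starting position $p$,
\begin{equation}\label{law}
\Pr[p]\le\frac3b,\qquad\Pr[p\text{ and }\ell\ge2b]\ge\frac1{8b}.
\end{equation}
Given $(p,\ell)$, the digits are independent, with probabilities $(1,\eta^2,\eta^4)/s$. Let $\varphi(t)=\E\,e^{2\pi itx_j}$ be the characteristic function of one digit. Then
\begin{equation}\label{overlap}
F(\Psi_z,\Psi_{z'})=\Big|\E\,e^{2\pi i(\theta_p-\theta_p')v(x)}\Big|=\Big|\E\prod_{j<\ell}\varphi\big(2^j(\theta_p-\theta_p')\big)\Big|.
\end{equation}

Suppose $z_{p,q}\ne z'_{p,q}$, and let $t=2^{2q}(\theta_p-\theta_p')$. The bits before $q$ contribute integers to $t$, and those after $q$ contribute at most $1/6$ in modulus. So $t$ is within $1/6$ of $1/2$ modulo $1$, and $\cos2\pi t\le-1/2$. It follows that
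\[
|\varphi(t)|^2\le1-\frac{2\eta^2}{s^2}(1-\cos2\pi t)\le1-2\eta^2,\qquad\text{so}\qquad|\varphi(t)|\le1-\eta^2.
\]
Let $h_p\le b$ be the number of such $q$. When $\ell\ge2b$, the product in \eqref{overlap} has modulus at most $(1-\eta^2)^{h_p}\le1-h_p\eta^2/2$. Otherwise it has modulus at most one. The first claim now follows from \eqref{law}.

Suppose next that $z$ and $z'$ differ only in the bit $(p,q)$. Only words that start at $p$ change phase. They change by $\pm2\pi t$ modulo $2\pi$, where
\[
t=\sum_{j\le2q,\ j<\ell}2^{j-2q-1}x_j.
\]
The coefficients sum to less than one. By convexity, $\E[t^2\,|\,p,\ell]\le(\eta^2+4\eta^4)/s\le2\eta^2$. Bounding the modulus in \eqref{overlap} below by the real part, and using $1-\cos2\pi t\le2\pi^2t^2$, we get
\[
1-F(\Psi_z,\Psi_{z'})\le\frac3b\cdot2\pi^2\cdot2\eta^2\le\frac{120\eta^2}b.\qedhere
\]
\end{proof}

\begin{cor}\label{family}
Let $(G,d)$ be admissible, let $b$ be an integer with $1\le b\le n/4$, and let $0<\delta\le10^{-5}$. There is an integer $K$ with $nb/8\le K\le n^2$, and there are frustration-free Hamiltonians $H_z\in\cV_G$ for $z\in\{0,1\}^K$, such that
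\begin{itemize}
\item the edge terms of $H_z$ have norm at most one;
\item $H_z$ has a unique ground state $\Phi_z$, and its gap is $\Omega((\delta/(100n))^{8b})$;
\item $1-F(\Phi_z,\Phi_{z'})=O(\delta/K)$ for adjacent pairs, and $B(\Phi_z,\Phi_{z'})>4\sqrt\delta$ for distant pairs.
\end{itemize}
\end{cor}
\begin{proof}
First take a chain of $n$ sites of dimension $10$. Place $r=\lfloor n/(4b)\rfloor$ independent copies of the construction on it, and pin any remaining sites to $\sL$. Put
\[
K=rb^2,\qquad\eta^2=\frac{3200\,\delta}{rb}.
\]
Then $b\eta^2\le1/12$ and $\eta^2\ge\delta/n$, so Lemma \ref{gap} gives the gap. By Lemma \ref{cube}, adjacent states have infidelity $O(\delta/K)$. By the same lemma and multiplicativity,
\[
F(\Phi_z,\Phi_{z'})\le\exp(-200\,\delta\,h(z,z')/K).
\]
For distant pairs, this is at most $e^{-20\delta}<1-16\delta$.

If $G$ has a Hamiltonian path, lay the chain along it. Otherwise, lay it along the first $n$ positions of a closed depth-first walk around a spanning tree. This places at most $\Delta$ chain sites at each vertex and at most two chain edges on each edge. At each vertex, embed its chain sites in $\mathbb C^d$, extend the terms by zero, and add the projector onto the unused dimensions. The ground state and the gap bound are preserved. Dividing by an absolute constant normalizes the edge terms.
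\end{proof}

\subsection{Local Hamiltonians}

{\bf Theorem} \ref{tight}. Let $2^{-n}\le\delta\le\delta_0$. (a) For admissible $(G,d)$ and $n\ge4$, the sample complexity of $\cG(\cV_G)$ is $\Theta(n^2/\delta)$, and nondegenerate frustration-free ground states already give the lower bound. (b) For $k\ge2$, $d\ge10$ and $n\ge k+3$, that of $\cG(\cV_{n,k})$ is $\Theta(n^{k+1}/\delta)$. For trace distance $2^{-n}\le\epsilon\le\epsilon_0$, replace $\delta$ by $\epsilon^2$.

\begin{proof}
The upper bounds follow from Theorem \ref{upper}, since $\ln D=O(n)$, $\dim\cV_G=O(n)$ and $\dim\cV_{n,k}=O(n^k)$. We prove the lower bounds for every $\delta\le10^{-5}$. For trace distance, we set $\delta=4\epsilon^2$.

(a) Take $b=\lfloor n/4\rfloor$ in Corollary \ref{family}, so that $K=\Omega(n^2)$. The states are pure, so distant pairs satisfy $T\ge B>4\sqrt\delta$. Lemma \ref{assouad} gives $\Omega(K/\delta)$ for both measures of error.

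(b) Let $b=\lfloor n/(k+3)\rfloor$ and $\eta^2=3200\delta/b$. Use one chain of $4b$ sites and $k-1$ pointer registers of $b$ qubits each. Unused sites and dimensions are penalized as before.

On each register, add the two-local term $(\sum_j\proj1_j-I)^2$, which forces exactly one qubit to be in the state $\ket1$. The registers then store a label $w\in\{1,\dots,b\}^{k-1}$. Give each label its own string $z^w\in\{0,1\}^{b^2}$, so that there are $K=b^{k+1}$ bits in total.

Only the increment terms depend on these bits, and they act on one site. For each $w$, include the increment terms for $z^w$, tensored with the projector $\proj1$ on each of the $k-1$ qubits named by $w$. The resulting Hamiltonian is $k$-local and preserves the pointer values. By Lemma \ref{gap}, its zero-temperature Gibbs state is
\[
\rho_z=b^{-(k-1)}\sum_w\proj w\ten\Psi_{z^w}\ \in\ \cG(\cV_{n,k}).
\]
For these block-diagonal states, both $F$ and $T$ are averages over $w$. By Lemma \ref{cube}, adjacent pairs have infidelity $O(\delta/K)$.

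For a distant pair, let $y_w\in[0,1]$ be the fraction of differing bits with label $w$. Its average $\E_wy_w$ exceeds $1/10$. Lemma \ref{cube} gives
\[
1-F\ge200\,\delta\,\E_wy_w>20\delta,\qquad T\ge\E_w\sqrt{200\,\delta\,y_w}\ge\sqrt{200\,\delta}\;\E_wy_w>\sqrt{2\delta}.
\]
Lemma \ref{assouad} again gives $\Omega(K/\delta)$ for both measures of error.
\end{proof}

\subsection{Finite temperature}

{\bf Theorem} \ref{temp}. For admissible $(G,d)$, $n\ge4$, $\beta\ge2$ and $0<\delta\le\delta_0$, the sample complexity $N$ of $\cG_\beta(G)$ satisfies
\[
c\,\frac n\delta\min\Big\{n,\,1+\frac{\ln\beta}{\ln(n/\delta)}\Big\}\le N\le C\,\frac n\delta\Big(\min\{n,\ln\beta\}+\ln\frac n\delta\Big).
\]

\begin{proof}
We begin with the upper bound. Suppose $\beta\|H-H'\|\le\delta$, and let $\rho,\rho'$ be the two Gibbs states. The Golden--Thompson inequality gives
\[
F(\rho,\rho')\ge\tr(\rho^{1/2}\rho'^{1/2})\ge\frac{\tr e^{-\beta(H+H')/2}}{\sqrt{\tr e^{-\beta H}\,\tr e^{-\beta H'}}}\ge e^{-\delta/2}.
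\]
Discretizing each edge term to accuracy $\delta/(\beta\Delta n)$ therefore gives a $\delta$-net with $\ln L=O(n\ln(\beta n/\delta))$. Lemma \ref{gibbsnet} gives another, with $\ln L=O(n(n+\ln(1/\delta)))$. Take the smaller one, at accuracy $10^{-4}\delta$, and apply Corollary \ref{select}(b).

For the lower bound, we first prove $N=\Omega(n/\delta)$. Let $\tau_0=I/d$, and let $\tau_1$ be proportional to $e^{-t\proj0}$. For $\delta\le\delta_0$, we can choose $t\in(0,1]$ so that $F(\tau_0,\tau_1)=e^{-50\delta/n}$. The product states
\begin{equation}\label{product}
\rho_z=\bigotimes_v\tau_{z_v},\qquad z\in\{0,1\}^n,
\end{equation}
lie in $\cG_\beta(G)$ and satisfy $F(\rho_z,\rho_{z'})=e^{-50\delta h(z,z')/n}$. Lemma \ref{assouad} applies with $\alpha=50\delta/n$.

Now let $C_1$ be a large constant, and put
\[
b=\min\Big\{\Big\lfloor\frac n4\Big\rfloor,\Big\lfloor\frac{\ln\beta}{C_1\ln(n/\delta)}\Big\rfloor\Big\}.
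\]
If $b=0$, the previous paragraph proves the claim. Otherwise, let $\rho_z$ be the Gibbs states of the Hamiltonians in Corollary \ref{family}, and let $\gamma$ be the gap bound stated there. Since $\beta\ge(n/\delta)^{C_1b}$,
\[
1-F(\rho_z,\Phi_z)\le d^ne^{-\beta\gamma}\le\delta/n^2\le\delta/K.
\]
By the triangle inequality for $B$, adjacent $\rho_z$ have infidelity $O(\delta/K)$, and distant ones satisfy $B>2\sqrt\delta$. Lemma \ref{assouad} gives $N=\Omega(K/\delta)=\Omega(nb/\delta)$.
\end{proof}

\section{Quantum Markov network tomography}

{\bf Theorem} \ref{markov}. For any graph $G$ on $n\ge2$ vertices and $0<\delta\le1/2$, the class $\cM(G)$ can be learned from $O(\frac{M\ln(n/\delta)}{\delta})$ copies, where $M=\sum_v\prod_{u\in N[v]}d_u^2$. For bounded degree, fixed $d\ge2$ and $\delta\le\delta_0$, the sample complexity lies between $\Omega(\frac n\delta)$ and $O(\frac{n\ln(n/\delta)}{\delta})$.

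\begin{proof}
The algorithm has two steps.
\begin{itemize}
\item Take a $10^{-4}\delta$-net of $\cM(G)$ from Lemma \ref{swap}.
\item Output the member selected by Corollary \ref{select}(b).
\end{itemize}
This gives the upper bound, and $M\le nd^{2\Delta+2}$ when the degrees are at most $\Delta$. The states \eqref{product} are full-rank product states, so they belong to $\cM(G)$ for every $G$. They give the lower bound.
\end{proof}

\begin{rem}
If $H=\sum_{e\in E}h_e$ has commuting terms on known supports of dimensions $d_e$, then $e^{-H/2}=\prod_ee^{-h_e/2}$ is a polynomial of degree $|E|$ in the entries of its factors. Lemma \ref{poly} and Corollary \ref{select} then give $O(\frac{\ln(|E|/\delta)}{\delta}\sum_ed_e^2)$ copies, for any degree and any interaction strength.
\end{rem}

\begin{rem}
The restriction to limits of full-rank states cannot be dropped. On the $s\times s$ grid, draw $x\in\{0,1\}^s$ from an arbitrary distribution, and let site $(j,k)$ store $(x_j,x_k)$. Each site is a function of its neighbors, so every local Markov condition holds. Learning this state requires learning the distribution of $x$, which takes $\Omega(2^s)$ copies.
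\end{rem}

\section{Single-copy measurements}

{\bf Theorem} \ref{single}. If $G$ is a path on $n\ge2$ vertices and $d\ge8$, an adaptive single-copy protocol needs at least $2^{n-1}$ copies to learn $\cG(\cV_G)$ to trace distance $1/5$.

\begin{proof}
Let $P=P_1\ten\cdots\ten P_n\ne I$ be a Pauli string. We first show that $\cG(\cV_G)$ contains the states $(I\pm P)/2^n$, tensored with a fixed pure state.

Give each site a qubit and a clock with basis $\sL,\sR,+,-$, and penalize any further dimensions. Nearest-neighbor penalties restrict the clocks to the words $\sL^{t-1}a\,\sR^{n-t}$ with $a\in\{+,-\}$. Work in a product eigenbasis of the $P_t$, with eigenvalues $e_t=\pm1$. For $t<n$, add the propagation projectors for the moves
\[
a\,\sR\to\sL\,(ae_t)\qquad\text{on sites }t,t+1,
\]
with ratio $\eta$ for $t=1$ and ratio $1$ otherwise. Penalize the clock symbol $-$ at site $1$. Penalize a clock symbol $a$ at site $n$ unless $ae_n$ equals the chosen sign.

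For each basis vector of the qubits, the moves form two disjoint paths, one for each initial symbol. A path is free of penalties exactly when it starts with $+$ and $\prod_te_t$ equals the chosen sign. Each such path supports one ground state, and as $\eta\to0$ this state concentrates on the first word of the path. The zero-temperature Gibbs state therefore tends to $\proj{{+}\sR\cdots\sR}\ten(I\pm P)/2^n$. This limit lies in the closed set $\cG(\cV_G)$.

For different strings $P$, these states are at trace distance at least $1/2$, so a learner identifies $P$. We finish with the likelihood-ratio argument of \cite{CCHL}. We may assume that all measurements act on the qubits and have rank one.

Consider a transcript whose outcomes correspond to unit vectors $\phi_1,\dots,\phi_N$, and put $y_j=\langle\phi_j|P|\phi_j\rangle$. Its likelihood relative to the maximally mixed state, averaged over the sign, is
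\[
\frac12\prod_j(1+y_j)+\frac12\prod_j(1-y_j)\ge\prod_j\sqrt{1-y_j^2}\ge1-\sum_jy_j^2.
\]
For a uniformly random $P\ne I$ and any fixed $\phi_j$, we have $\E_Py_j^2=1/(2^n+1)$. Under the maximally mixed state, the transcript is independent of $P$. The probability of misidentifying $P$ is therefore at least
\[
1-\frac1{4^n-1}-\frac N{2^n+1}.
\]
This exceeds $1/3$ when $N<2^{n-1}$.
\end{proof}

\end{document}
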